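# Near-Linear Sample Compression for Adversarially Robust Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a majority vote resisting every perturbation of a sample can be rebuilt from very few clean examples. If a posterior $\mathcal Q$ has worst-case margin $\gamma$, then $O\big(d\gamma^{-2}\log^3(2+\mathrm{KL}(\mathcal Q\|\mathcal P)/d)\big)$ examples determine a vote with worst-case margin $\gamma/2$. Here $d$ is the ordinary, non-adversarial complexity of the voters, and the perturbation sets are arbitrary. For a class of VC dimension $v$, the method gives robust compression schemes of size *(i)* $O(v\log^3(2L/v))$ when the Littlestone dimension is $L$, *(ii)* $O(v\log^3 n)$ when inputs have $n$ bits, and *(iii)* $O(v^2\log^2 v+v(\log\log N)^3)$ for every VC class when each input has at most $N$ perturbations. Earlier bounds in these parameters were linear in $L$, $n$ and $\log N$. We also obtain a PAC-Bayesian certificate for the exact adversarial risk.

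## 1 Introduction

A classifier is adversarially robust at an example when no allowed perturbation of the input makes it err. Guarantees for this property are hard to obtain, because the worst perturbation depends on the learned model. Viallard et al. (2021) avoid this dependence for majority votes: they draw the perturbations from a distribution fixed in advance and apply PAC-Bayesian theory to the resulting risks. Their bounds reach the worst-case risk only through a total variation term, which is not estimated from data.

Sample compression addresses the worst-case risk directly. A model rebuilt from $k$ clean examples is independent of the other examples, so these certify it against all attacks at once. This is how VC classes were first shown to be robustly learnable (Montasser et al., 2019), with $k$ exponential in the VC dimension. The question is how small $k$ can be. Without perturbations it is the sample compression problem of Littlestone and Warmuth (1986). Perturbations add a specific difficulty: the decoder receives a clean example but is not told which of its perturbations matters.

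We give a scheme that never names a perturbation. It performs a binary search on the value of the PAC-Bayesian divergence. Each round either finds a much simpler vote that is almost as robust, or retains a few examples proving that no equally robust simpler vote exists. The divergence therefore enters only through its logarithm. In particular, on $n$-bit inputs, robust compression is linear in the VC dimension up to a factor $\log^3 n$, for every class and every threat model. We do not settle the linear compression conjecture.

**Organization of the paper.** Section 2 gives the setting and earlier work. Section 3 states the results, and Section 4 describes the scheme. The proofs are in the appendices.

## 2 Basics on robust compression

### 2.1 General setting

Let $X$ be an input space and $Y=\{-1,+1\}$. Each $x\in X$ has a nonempty set $U(x)\subseteq X$ of perturbed versions, for instance $x+B$ with $B$ a norm ball. Let $\mathcal H$ be a nonempty set of voters $h:X\to[-1,1]$. A distribution $\mathcal Q$ on $\mathcal H$ defines the score $f_{\mathcal Q}=\mathbb E_{h\sim\mathcal Q}h$ and the vote $H_{\mathcal Q}=\operatorname{sign}f_{\mathcal Q}$. Under a distribution $D$ on $X\times Y$, its adversarial risk is
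$$R^{\rm ROB}_D(H_{\mathcal Q})=\Pr_{(x,y)\sim D}\big(\exists z\in U(x):H_{\mathcal Q}(z)\ne y\big).$$
We make the usual measurability assumptions. The *robust margin* of a function $f$ on a sample $S$ is
$$M_S(f)=\inf_{(x,y)\in S}\ \inf_{z\in U(x)}y f(z).$$

We measure the voters without reference to $U$. Throughout, $d\ge1$ is a number such that, for all $s$ and all $z_1,\dots,z_s\in X$,
$$\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1s\sum_{i=1}^s\sigma_ih(z_i)\le\sqrt{d/s},\tag{1}$$
where the $\sigma_i$ are independent uniform signs. For a *binary* class $\mathcal H\subseteq Y^X$ of VC dimension $v\ge1$, chaining gives (1) with $d=c_0v$, where $c_0\ge1$ is universal (Vershynin, 2018, Section 8.3).

A finite sample $S$ is *robustly realizable* by a binary class if $M_S(h)=1$ for some $h\in\mathcal H$. A *robust compression scheme* encodes each such sample as a sequence of its own examples and a bit string. From this code, a decoder that knows $\mathcal H$ and $U$ must produce a classifier that is correct on every perturbation of every example of $S$. As in Attias et al. (2025), the *size* is the number of examples plus the number of bits. Samples are assumed nonempty.

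### 2.2 Related works

**Generalization bounds.** Montasser (2026) and Hanneke and Shaeiri (2026) show by bagging that binary VC classes are robustly learnable at the ordinary rates. Their predictors depend on the whole sample and do not give compression schemes. PAC-Bayesian bounds for sample-compressed votes, without perturbations, are due to Laviolette and Marchand (2007).

**Compression schemes.** Without perturbations, Moran et al. (2015) obtained size $2^{O(v)}\log\log|\mathcal H|$ for finite classes, up to side information. This is the earlier bound closest in form to ours. Moran and Yehudayoff (2016) obtained $2^{O(v)}$ for all classes, and Cai et al. (2026) obtained $O(v^2\log^2v)$. Bounds for finite classes that depend on the sample length appear in arXiv:2612.25653.

With perturbations, the comparison is as follows.

| Setting | Earlier size | This paper |
|---|---|---|
| Littlestone dimension $L$, any $U$ | $O(L)$ (Montasser et al., 2021) | $O(v\log^3(2L/v))$ |
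| $n$-bit inputs, any $U$ | $O(vn)$, from the previous row | $O(v\log^3n)$ |
| Any VC class, at most $N$ perturbations per input | $O(v^2\log^2v\cdot\log N)$ (Attias et al., 2025, with Cai et al., 2026) | $O(v^2\log^2v+v(\log\log N)^3)$ |

The bound $2^{O(v)}$ of Montasser et al. (2019) applies in all three rows. Attias et al. also show that *stable* schemes become robust at no cost, but the linear conjecture for stable schemes is refuted in arXiv:2612.23478.

**Tools.** Proposition 4 is a dimension-free Helly statement in the spirit of Adiprasito et al. (2020). Its proof combines minimax and sampling, as Moran and Yehudayoff do. The ladders of Definition 1 are a version of the dentability derivations of Banach space theory (see Lancien, 2006). Step 2 of our algorithm is totally corrective boosting (Warmuth et al., 2006). Our main ingredient is the binary search of Step 1.

## 3 Adversarially robust compression

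### 3.1 Ladders of majority votes

Let $\mathcal F$ be the closed convex hull of $\mathcal H$ in $[-1,1]^X$, for the topology of pointwise convergence. It is compact. We arrange its elements in levels, so that averaging two clearly different scores gains one level.

**Definition 1 (Ladder).** A *ladder of scale $\alpha$ and height $R$* is a sequence $\mathcal F\supseteq F_0\supseteq F_1\supseteq\cdots$ of compact convex sets such that $F_R=\emptyset$ and
$$f,g\in F_j,\quad \|f-g\|_\infty>\alpha\quad\Longrightarrow\quad \tfrac12(f+g)\in F_{j+1}.\tag{2}$$

A prior provides a ladder, and so does a finite Littlestone dimension.

**Proposition 2.** *For any prior $\mathcal P$ and any $\Lambda,\alpha>0$, the sets*
$$F_j=\{f_{\mathcal Q}:\mathrm{KL}(\mathcal Q\|\mathcal P)\le\Lambda-j\alpha^2/8\}$$
*form a ladder of scale $\alpha$ and height $\lfloor8\Lambda/\alpha^2\rfloor+1$.*

**Proposition 3.** *A binary class of Littlestone dimension $L\ge1$ has, for each $\alpha\in(0,1]$, a ladder of scale $\alpha$ and height $O(L/\alpha^2)$ with $F_0=\mathcal F$.*

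### 3.2 Relation between the margins on a sample and on a subsample

If a convex set contains no robust score, a few clean examples prove it, up to a small loss of margin.

**Proposition 4.** *Let $C\subseteq\mathcal F$ be compact and convex, $\theta\in\mathbb R$, $\eta>0$, and let $s\ge4d/\eta^2$ be an integer. If no $f\in C$ has $M_S(f)\ge\theta-\eta$, then there is a sequence $K$ of $s$ examples of $S$ such that no $f\in C$ has $M_K(f)\ge\theta$.*

The perturbations are used only inside the proof. This is why the number or shape of the allowed perturbations does not affect $s$.

### 3.3 Compression bounds for the adversarially robust majority vote

All our bounds follow from the next theorem. Each extra round halves the contribution of the ladder's height.

**Theorem 5.** *Let $\gamma\in(0,1]$, let $T,w\ge1$ be integers, and fix a ladder of scale $\gamma/4$ and height at most $2^Tw$. For any $U$, there is a decoder with the following property. Every sample $S$ such that $M_S(f^*)\ge\gamma$ for some $f^*\in F_0$ has a code consisting of $T$ bits and at most*
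$$T\left\lceil\frac{64dT^2}{\gamma^2}\right\rceil+w-1$$
*examples of $S$, from which the decoder returns $f\in F_0$ with $M_S(f)\ge\gamma/2$.*

With Proposition 2 we obtain the PAC-Bayesian form. For a posterior with finite divergence, write
$$T(\mathcal Q)=\left\lceil\log_2\left(2+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}d\right)\right\rceil,\qquad k_T=\left\lfloor\frac{193\,d\,T^3}{\gamma^2}\right\rfloor .$$

**Theorem 6.** *For any $U$, any prior $\mathcal P$ and any $\gamma\in(0,1]$, there is a decoder with the following property. For every sample $S$ and every posterior $\mathcal Q$ with finite divergence and $M_S(f_{\mathcal Q})\ge\gamma$, some code with $T(\mathcal Q)$ bits and at most $k_{T(\mathcal Q)}$ examples of $S$ is decoded to a posterior $\widehat{\mathcal Q}$ with $M_S(f_{\widehat{\mathcal Q}})\ge\gamma/2$.*

For binary classes, Proposition 3 removes the need for a prior.

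**Theorem 7.** *For any $U$, every binary class of VC dimension $v\ge1$ and finite Littlestone dimension $L$ has a robust compression scheme of size*
$$O\big(v\log^3(2L/v)\big).$$
*In particular, if $|X|\le2^n$ with $n\ge2$, every binary class of VC dimension $v$ has a robust scheme of size $O(v\log^3n)$ whose outputs are weighted majority votes over the class.*

Classes such as thresholds on the real line have infinite Littlestone dimension. The next theorem covers them when the perturbation sets are finite. The cost of robustness is then additive and polynomial in $\log\log N$.

**Theorem 8.** *If $|U(x)|\le N$ for all $x$, every binary class of VC dimension $v\ge1$ has a robust compression scheme, with majority vote outputs, of size*
$$O\big(v^2\log^2(2v)+v(\log\log(16N))^3\big).$$

Thus the near-quadratic size of Cai et al. persists with as many as $2^{2^{v^{1/3}}}$ perturbations per input.

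### 3.4 A PAC-Bayesian bound on the adversarial risk

Let $\widehat R^\gamma_S(\mathcal Q)$ be the fraction of examples of $S$ on which $f_{\mathcal Q}$ has robust margin below $\gamma$. If it is less than one, apply Theorem 6 to the remaining examples and call the result $\widehat{\mathcal Q}$. Write $\mathrm{kl}^{-1}(a\,|\,c)=\max\{b\in[a,1]:\mathrm{kl}(a\|b)\le c\}$, where $\mathrm{kl}$ is the binary divergence, and set it to $1$ for $a\ge1$.

**Theorem 9.** *Fix $D$, $U$, $\mathcal P$, $\gamma$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim D^m$, for all posteriors $\mathcal Q$ with finite divergence, $\widehat R^\gamma_S(\mathcal Q)<1$ and $k_T<m$, where $T=T(\mathcal Q)$,*
$$R^{\rm ROB}_D(H_{\widehat{\mathcal Q}})\le\mathrm{kl}^{-1}\left(\frac{m\,\widehat R^\gamma_S(\mathcal Q)}{m-k_T}\ \middle|\ \frac{k_T\ln(m+1)+T\ln4+\ln\frac1\delta}{m-k_T}\right).$$

The left-hand side is the worst-case risk, so the bound covers attacks designed against $\widehat{\mathcal Q}$ itself. It has no total variation term and no factor two from a Gibbs surrogate. It certifies the rebuilt vote, not the original one. When the comparator is a single binary voter, the rates of Hanneke and Shaeiri (2026) are better by logarithmic factors.

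## 4 From the ladder to an algorithm

Set $\eta=\gamma/(4T)$ and $s=\lceil4d/\eta^2\rceil$. Fix a rule $\operatorname{pick}$ that selects an element of each nonempty compact subset of $\mathcal F$.

**Algorithm 1 (Robust compression by binary search).** Start with $C=F_0$, $\theta=\gamma$, $a=0$ and $b=2^Tw$.

**Step 1: search.** Repeat $T$ times, with $c=(a+b)/2$.

- If some $f\in C\cap F_c$ has $M_S(f)\ge\theta-\eta$, write the bit $0$. Set $a\leftarrow c$ and $\theta\leftarrow\theta-\eta$.
- Otherwise, let $K$ be given by Proposition 4 for $C\cap F_c$. Write the bit $1$ and retain $K$. Set $C\leftarrow\{f\in C:M_K(f)\ge\theta\}$ and $b\leftarrow c$.

**Step 2: correction.** Let $j$ be the largest index with $C\cap F_j\neq\emptyset$, and let $f=\operatorname{pick}(C\cap F_j)$.

- If $M_S(f)\ge\gamma/2$, stop.
- Otherwise, retain an example $e$ with $M_{\{e\}}(f)<\gamma/2$. Set $C\leftarrow\{g\in C:M_{\{e\}}(g)\ge\theta\}$ and repeat Step 2.

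**Decoding.** Replay Step 1, reading $s$ examples for each bit $1$. Impose the remaining examples as in Step 2. Return $\operatorname{pick}(C\cap F_j)$ for the largest feasible $j$.

Each constraint stays at the margin at which it was imposed, even when $\theta$ later decreases. Hence levels excluded in earlier rounds remain excluded.

## 5 Conclusion

A robust majority vote can be rebuilt from a number of clean examples that is linear in the ordinary complexity of the voters and polylogarithmic in the PAC-Bayesian divergence. This gives near-linear robust compression for finite-precision inputs under any threat model.

Our results leave several questions. They do not cover classes of infinite Littlestone dimension with infinite perturbation sets. We have not shown that the exponent three on the logarithm is necessary. Finally, the work is theoretical: the tests in Algorithm 1 are convex feasibility problems, but solving them requires exact attacks, and we make no claim about running time.

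---

# Supplementary Material

Appendices A to C prove the propositions. Appendix D analyzes Algorithm 1, and Appendices E to G derive the remaining theorems. A *linear form* means a finite linear combination of evaluation maps $\delta_z:f\mapsto f(z)$.

## A Proof of Proposition 2

For every linear form $\ell$, we have $\ell(f_{\mathcal Q})\le\sup_{h\in\mathcal H}\ell(h)$. Hence $f_{\mathcal Q}\in\mathcal F$ by the separation theorem.

The densities $d\mathcal Q/d\mathcal P$ with divergence at most a given value form a convex, uniformly integrable subset of $L^1(\mathcal P)$. It is closed by Fatou's lemma, hence weakly compact by the Dunford–Pettis theorem. Each value $f_{\mathcal Q}(z)$ is a weakly continuous linear function of the density. So $F_j$ is compact and convex. It is empty when $j>8\Lambda/\alpha^2$.

To check (2), take $\mathcal Q,\mathcal Q'$ with divergence at most $\Lambda-j\alpha^2/8$ and $\|f_{\mathcal Q}-f_{\mathcal Q'}\|_\infty>\alpha$. Then $\mathrm{TV}(\mathcal Q,\mathcal Q')>\alpha/2$. Let $\bar{\mathcal Q}=(\mathcal Q+\mathcal Q')/2$. Pinsker's inequality gives
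$$\begin{aligned}\tfrac12\mathrm{KL}(\mathcal Q\|\mathcal P)+\tfrac12\mathrm{KL}(\mathcal Q'\|\mathcal P)-\mathrm{KL}(\bar{\mathcal Q}\|\mathcal P)&=\tfrac12\mathrm{KL}(\mathcal Q\|\bar{\mathcal Q})+\tfrac12\mathrm{KL}(\mathcal Q'\|\bar{\mathcal Q})\\&\ge\tfrac12\mathrm{TV}(\mathcal Q,\mathcal Q')^2>\alpha^2/8.\end{aligned}$$
Thus $f_{\bar{\mathcal Q}}\in F_{j+1}$. ∎

## B Proof of Proposition 3

We use the sequential Rademacher bound of Alon et al. (2021). There is a universal $c_1$ such that, for a binary class of Littlestone dimension $L$, independent uniform signs $\sigma_t$, and points $z_t$ depending only on $\sigma_1,\dots,\sigma_{t-1}$,
$$\mathbb E\sup_{h\in\mathcal H}\sum_{t=1}^R\sigma_th(z_t)\le c_1\sqrt{LR}.\tag{3}$$

Put $F_0=\mathcal F$. Let $F_{j+1}$ be the closed convex hull of the midpoints $(f+g)/2$ with $f,g\in F_j$ and $\|f-g\|_\infty>\alpha$. These sets are nested, compact and convex, and they satisfy (2).

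Suppose $F_R\neq\emptyset$, and write $s_j(\ell)=\sup_{f\in F_j}\ell(f)$. For $j<R$ and any linear form $\ell$, one of the midpoints defining $F_{j+1}$ has $\ell((f+g)/2)\ge s_{j+1}(\ell)-\alpha/4$. After possibly exchanging $f$ and $g$, there is a $z$ with $f(z)-g(z)>\alpha$. Therefore
$$\frac{s_j(\ell+\delta_z)+s_j(\ell-\delta_z)}2\ge\frac{\ell(f)+f(z)+\ell(g)-g(z)}2\ge s_{j+1}(\ell)+\frac\alpha4 .$$

Start from $\ell_0=0$. At time $t$, choose $z_t$ in this way for $\ell_{t-1}$ and $j=R-t$, and put $\ell_t=\ell_{t-1}+\sigma_t\delta_{z_t}$. Summing the inequalities gives $\mathbb E\,s_0(\ell_R)\ge R\alpha/4$. Since $s_0(\ell)=\sup_{h\in\mathcal H}\ell(h)$, inequality (3) yields $R\le16c_1^2L/\alpha^2$. ∎

## C Proof of Proposition 4

The claim is trivial if $C$ is empty. Otherwise, consider the closed sets $\{f\in C:yf(z)\ge\theta-\eta\}$, for $(x,y)\in S$ and $z\in U(x)$. Their intersection is empty. By compactness, this is already true for a finite set $Z$ of such pairs $(z,y)$.

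The image of $C$ under $f\mapsto(yf(z))_{(z,y)\in Z}$ is compact, convex and disjoint from the orthant $[\theta-\eta,\infty)^Z$. Strict separation gives a probability vector $p$ on $Z$ such that
$$\mathbb E_{(z,y)\sim p}\,yf(z)<\theta-\eta\qquad\text{for all }f\in C.$$

Draw $(z_1,y_1),\dots,(z_s,y_s)$ independently from $p$. Symmetrization and (1) give
$$\mathbb E\sup_{h\in\mathcal H}\Big[\frac1s\sum_{i=1}^s y_ih(z_i)-\mathbb E_p\,yh(z)\Big]\le2\sqrt{d/s}\le\eta .$$
Fix a draw for which the supremum is at most $\eta$. The bracket is a linear form, so the same bound holds on $\mathcal F$. Every $f\in C$ then satisfies $\frac1s\sum_iy_if(z_i)<\theta$.

For each $i$, choose $(x_i,y_i)\in S$ with $z_i\in U(x_i)$, and let $K$ be this sequence. Then $M_K(f)\le\min_iy_if(z_i)<\theta$ for all $f\in C$. ∎

## D Proof of Theorem 5

Run Algorithm 1. Each imposed constraint defines a closed convex set, so $C$ stays compact and convex. We maintain two invariants.

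- **(I1)** Some $g\in C\cap F_a$ has $M_S(g)\ge\theta$.
- **(I2)** $C\cap F_b=\emptyset$.

Both hold initially, with $g=f^*$.

**Step 1.** If the bit is $0$, the test itself supplies the new witness for (I1), and (I2) is unchanged. If the bit is $1$, the witness $g$ stays in $C$, because $M_K(g)\ge M_S(g)\ge\theta$. Proposition 4 shows that the new $C$ does not meet $F_c$, which is (I2).

Each round halves $b-a$. So after $T$ rounds, $b-a=w$ and $\theta\ge\gamma-T\eta=3\gamma/4$.

**Step 2.** The witness again satisfies each new constraint. Hence both invariants persist, and the top index always satisfies $a\le j\le b-1$.

We claim that each correction decreases $j$. Let $f\in C\cap F_j$ be the current choice, $e=(x,y)$ the retained example, and $C'$ the updated set. There is a $z\in U(x)$ with $yf(z)<\gamma/2$. Suppose that some $g'$ lies in $C'\cap F_j$. Then $yg'(z)\ge3\gamma/4$, so $\|f-g'\|_\infty>\gamma/4$. By (2) and the convexity of $C$, the midpoint of $f$ and $g'$ lies in $C\cap F_{j+1}$. This contradicts the maximality of $j$.

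There are therefore at most $w-1$ corrections, and the algorithm stops with $M_S(f)\ge\gamma/2$. It retains at most $Ts+w-1$ examples, where $s=\lceil64dT^2/\gamma^2\rceil$. The code determines every update of $C$ and $\theta$, so the decoder returns the same $f$. ∎

## E Proofs of Theorems 6 and 7

**Theorem 6.** Let $T=T(\mathcal Q)$, which the decoder reads from the length of the bit string. Use Proposition 2 with $\Lambda=d2^T$ and $\alpha=\gamma/4$. Then $f_{\mathcal Q}\in F_0$, and the height is at most $2^Tw$ for $w=\lfloor128d/\gamma^2\rfloor+1$.

Theorem 5 returns an element of $F_0$, that is, the score of a posterior. Since $d,T\ge1$ and $\gamma\le1$, the number of examples is at most
$$T\Big(\frac{64dT^2}{\gamma^2}+1\Big)+\frac{128d}{\gamma^2}\le\frac{193dT^3}{\gamma^2}.\qquad∎$$

**Theorem 7.** Take $\gamma=1$ and $d=c_0v$. Proposition 3 gives a ladder of scale $1/4$ and height $R=O(L)$ with $\mathcal H\subseteq F_0$. Since $L\ge v$, we may apply Theorem 5 with $T=\lceil\log_2(2L/v)\rceil$ and $w=\lceil R/2^T\rceil=O(v)$. The size is $O(vT^3)$, and the sign of the output is robustly correct on $S$.

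If $|X|\le2^n$, Sauer's lemma gives $L\le\log_2|\mathcal H|\le v(n+1)$. In this case $\mathcal H$ is finite, so every element of $\mathcal F$ is the score of a weighted vote. ∎

## F Proof of Theorem 8

Well-order $\mathcal H$. For $A\subseteq X$, call $h$ an *$A$-leader* if it is the first voter having its restriction to $A$. If $A\subseteq A'$, every $A$-leader is an $A'$-leader.

We need the near-quadratic bound for unperturbed samples in the following form. That bound is due to Cai et al. (2026). We give a self-contained proof because we need the margin and the description by leaders.

**Lemma 10.** *Let $Z\subseteq X$ be finite and $h^*\in\mathcal H$. There are a set $A^*\subseteq Z$ of size $O(v^2\log^2(2v))$ and a distribution on $A^*$-leaders under which $\Pr(h(z)\ne h^*(z))\le1/4$ for every $z\in Z$.*

*Proof.* We may restrict $\mathcal H$ to its finitely many $Z$-leaders, one of which agrees with $h^*$ on $Z$. This does not change the $A$-leaders for $A\subseteq Z$.

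Choose an integer $\lambda=O(v\log(2v))$ such that $v\ln(1+(1024\lambda v)^2)\le\lambda/16$, and put $r=1/(32\lambda)$. For a distribution $\mathcal Q$ on $\mathcal H$, let
$$\operatorname{err}(\mathcal Q)=\max_{z\in Z}\Pr_{h\sim\mathcal Q}\big(h(z)\ne h^*(z)\big),$$
and let $\operatorname{Ent}_A(\mathcal Q)$ be the entropy, in nats, of $h|_A$.

**An extremal pair.** Choose $A\subseteq Z$ and $\mathcal Q$ maximizing
$$J(A,\mathcal Q)=\operatorname{Ent}_A(\mathcal Q)-\lambda\operatorname{err}(\mathcal Q)-\frac{|A|}{1024\lambda}.$$
The maximum is nonnegative, as the empty set and a consistent voter show. Sauer's lemma gives $\operatorname{Ent}_A(\mathcal Q)\le v\ln(1+|A|)\le v\sqrt{|A|}$, so $|A|\le(1024\lambda v)^2$. By the choice of $\lambda$, it follows that $\operatorname{Ent}_A(\mathcal Q)\le\lambda/16$. Hence
$$\operatorname{err}(\mathcal Q)\le1/16,\qquad|A|\le64\lambda^2 .$$

**A coupling.** For a distribution $p$ on $Z$, put $\rho_p(h,g)=p(h\ne g)$. Call $g$ *isolated* if every earlier $g'$ with $g'|_A=g|_A$ has $\rho_p(g',g)\ge r$. Let $\Gamma_p(h)$ be the set of voters $g$ such that

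- $g|_A=h|_A$ and $\rho_p(h,g)\le2r$, and
- either $\rho_p(h,g)\ge r$ or $g$ is isolated.

This set is nonempty. Indeed, take the first $g$ satisfying the first condition. If $\rho_p(h,g)<r$, then $g$ is isolated by the triangle inequality. Moreover, for fixed $h$ and $g$, the condition $g\in\Gamma_p(h)$ is closed in $p$.

Consider pairs $(p,\kappa)$, where $\kappa=(\kappa_h)$ is a Markov kernel on $\mathcal H$. Map such a pair to the set of all $(p',\kappa')$ such that each $\kappa'_h$ is supported on $\Gamma_p(h)$ and $p'$ maximizes $\mathbb E_{h\sim\mathcal Q,\,g\sim\kappa_h}\rho_{p'}(h,g)$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $(p,\kappa)$.

Draw $h\sim\mathcal Q$ and $g\sim\kappa_h$. For every $z\in Z$,
$$\Pr\big(h(z)\ne g(z)\big)\le\mathbb E\,\rho_p(h,g)\le2r .$$
So the law $\mathcal Q'$ of $g$ satisfies $\operatorname{err}(\mathcal Q')\le\operatorname{err}(\mathcal Q)+2r$.

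**The voter $g$ is usually isolated.** Suppose that $\Pr(\rho_p(h,g)\ge r)\ge1/2$. A sample of $1/r$ points from $p$ separates each such pair with probability at least $1-e^{-1}$. Hence some $W\subseteq Z$ with $|W|\le32\lambda$ satisfies $\Pr(h|_W\ne g|_W)\ge1/4$.

Let $\bar{\mathcal Q}=(\mathcal Q+\mathcal Q')/2$. Since $h|_A=g|_A$, we have $\operatorname{Ent}_A(\bar{\mathcal Q})=\operatorname{Ent}_A(\mathcal Q)$. For the same reason, any rule predicting the restriction to $W$ from the restriction to $A$ errs with probability at least $1/8$ under $\bar{\mathcal Q}$. The entropy of a distribution is at least one minus its largest mass, so the corresponding conditional entropy is at least $1/8$. Also $\operatorname{err}(\bar{\mathcal Q})\le\operatorname{err}(\mathcal Q)+r$. Therefore
$$J(A\cup W,\bar{\mathcal Q})\ge J(A,\mathcal Q)+\tfrac18-\tfrac1{32}-\tfrac1{32},$$
which contradicts maximality. Thus $g$ is isolated with probability at least $1/2$.

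**Conclusion.** The sets $\{g'\ne g\}$, for $g,g'\in\mathcal H$, form a class of VC dimension $O(v)$. By the ε-net theorem (Haussler and Welzl, 1987), some $K\subseteq Z$ of size $O(vr^{-1}\log r^{-1})$ meets every such set of $p$-mass at least $r$. Each isolated voter is then an $(A\cup K)$-leader.

Take $A^*=A\cup K$, which has size $O(v^2\log^2(2v))$, and condition $\mathcal Q'$ on isolation. The error at each point is at most $2(1/16+2r)\le1/4$. ∎

*Proof of Theorem 8.* Let $h^*$ robustly realize $S$, and apply Lemma 10 to $Z=\bigcup_{(x,y)\in S}U(x)$. For each point of $A^*$, retain one example whose perturbation set contains it. Pad this sequence by repetition to a fixed length $k_0=O(v^2\log^2(2v))$.

The decoder forms the union $A'$ of the perturbation sets of these examples. It takes the uniform prior $\mathcal P$ on the $A'$-leaders, of which there are at most $(k_0N+1)^v$. Since $A^*\subseteq A'$, the lemma gives a posterior $\mathcal Q$ on these leaders with
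$$M_S(f_{\mathcal Q})\ge1/2,\qquad\mathrm{KL}(\mathcal Q\|\mathcal P)\le v\ln(k_0N+1).$$
Append the code of Theorem 6 for $\gamma=1/2$ and $d=c_0v$. Its size is $O(v(\log\log(16k_0N))^3)$. Adding $k_0$ gives the stated bound. ∎

## G Proof of Theorem 9

Fix $T$ with $k_T<m$, a string of $T$ bits, and a sequence of at most $k_T$ indices in $\{1,\dots,m\}$. Let the decoder return $\mathcal P$ on invalid codes. The decoded vote depends only on the indexed examples, so it is independent of the other $m'\ge m-k_T$ examples.

Let $\hat r$ be its empirical adversarial risk on those other examples. By the Chernoff bound, its true adversarial risk exceeds $\mathrm{kl}^{-1}(\hat r\,|\,u/m')$ with probability at most $e^{-u}$. Take
$$u=k_T\ln(m+1)+T\ln4+\ln(1/\delta).$$
For each $T$ there are at most $2^T(m+1)^{k_T}$ choices of bits and indices. The total failure probability is therefore at most $\sum_{T\ge1}2^{-T}\delta=\delta$.

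Outside the failure event, consider any $\mathcal Q$ as in the statement. By Theorem 6, $H_{\widehat{\mathcal Q}}$ is robustly correct on every example where $f_{\mathcal Q}$ has robust margin at least $\gamma$. Hence $\hat r\le m\widehat R^\gamma_S(\mathcal Q)/(m-k_T)$. The result follows because $\mathrm{kl}^{-1}$ is nondecreasing in both arguments. ∎
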